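\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Def}{\mathfrak{D}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Invertibility of Linear Systems with Conic Inputs:\\ The Boundaries of Finite Delay and Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A left invertible discrete-time linear system can be inverted with finite delay, and this remains true when its inputs are known to be sparse. Poe, Mallada and Vidal, who proved the sparse case, asked what happens for input models such as rank-one matrices, which are not finite unions of subspaces. In this work, we answer this question for every real semialgebraic cone $\U$ whose difference set $\K=\U-\U$ is closed, allowing systems to have any number of $\U$-valued input ports. Invertibility implies finite delay if and only if $\K$ is a finite union of polyhedral cones. For such cones, which include those arising from nonnegative sparse inputs, we give necessary and sufficient geometric and linear programming conditions for invertibility. For algebraic data, invertibility is decidable if and only if $\K$ is a finite union of subspaces. For real rank-one matrices, one port is enough for both properties to fail. We exhibit an invertible three-state system with no finite delay, and show that for matrices of a sufficiently large fixed size the invertible systems do not form a Borel set.
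\end{abstract}

\section{Introduction}

Recovering the input of a dynamical system from its output is the common task behind deconvolution, fault isolation and attack identification. Such a problem can be well posed in two senses. The whole output sequence may determine the whole input sequence, which is \emph{left invertibility}. Or each input may be determined a fixed number of steps after it is applied, which is invertibility with \emph{finite delay}, and is what an exact online inverse needs. For linear systems with unconstrained inputs the two coincide \cite{sain}. This is why invertibility can be characterized by finite matrices and by subspace iterations that terminate \cite{trentelman}.

When there are more inputs than outputs, recovery depends on a model for the inputs. Sparsity has received the most attention \cite{sefati,poe23,kahl}; see \cite{survey} for a recent survey. Poe, Mallada and Vidal \cite{poe} characterized left invertibility for sparse inputs with arbitrarily changing supports, and showed that it again implies finite delay. Their argument rests on the fact that a decreasing sequence of finite unions of subspaces is eventually constant.

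Many standard models are not finite unions of subspaces. Spike trains and emission rates are sparse and nonnegative \cite{donoho}, and matrix-valued signals are often of low rank \cite{recht}. The extension to infinite unions of subspaces, and to rank-one matrices in particular, is posed as an open direction in \cite[Sec.~V-C]{poe}. For these models the geometric iteration need not terminate. Nor does finite delay follow from a direct compactness argument, because an input that stays hidden for $N$ steps may need a second sample that grows without bound in $N$.

In this work, we determine how far the theory extends. Let the inputs take values in a cone $\U\subseteq\R^m$, and put $\K=\U-\U$. The results are the following.
\begin{enumerate}
\item If $\K$ is a finite union of polyhedral cones, then invertibility implies finite delay. It is characterized by a geometric condition, by linear programming certificates, and by a Lipschitz estimate on a finite window.
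\item Among closed semialgebraic $\K$, this class is exact. For any other $\K$, some system with several $\U$-valued ports is invertible but has no finite delay.
\item In the same setting, with algebraic data, invertibility is decidable exactly when $\K$ is a finite union of subspaces.
\item For one port carrying real rank-one matrices of a large enough fixed size, the set of invertible systems is not Borel. Hence no countable combination of rank conditions or other semialgebraic conditions characterizes it.
\end{enumerate}

Several of our tools have precedents. Passing to differences of signals is standard in sampling theory \cite{lu}. The lifts of Section~\ref{sec:lifts} are a restricted form of the primitive positive definitions used for semialgebraic constraints in \cite{bodirsky}, and the contrast between piecewise linear and curved sets goes back to work such as \cite{marker}. One of our constructions exploits a non-closed projection, a known feature of nonpolyhedral convex cones \cite{mirkil}. Reductions from counter machines are common in control and verification \cite{blondel,benamram}, and unbounded choice is known to make termination $\Pi^1_1$-complete \cite{apt}. These reductions do not carry over directly, because a hidden input starts from the zero state and may start at any time and at any scale. For polyhedral cones, that freedom is what forces finite delay.

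\section{Preliminaries}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:systems} defines invertibility and delay and recalls what is known. Section~\ref{sec:poly} collects facts about polyhedral cones and ordered vector spaces.

\subsection{Notation}\label{sec:notation}

We write $\N=\{0,1,\dots\}$ and $\R_+=[0,\infty)$. Inequalities between vectors are entrywise. A \emph{cone} is a set that contains $0$ and is closed under multiplication by $\R_+$; it need not be convex. A cone $P$ is \emph{symmetric} if $P=-P$, and $\pm P$ denotes $P\cup(-P)$. Lines, planes and hyperplanes pass through the origin. A symmetric cone in $\R^d$ is also regarded as a subset of the projective space $\mathbb{P}^{d-1}$.

A set is \emph{algebraic} if it is the common zero set of real polynomials, and \emph{semialgebraic} if it is defined by a finite Boolean combination of polynomial inequalities. Standard facts about these sets, including Tarski's decision procedure and transfer principle, can be found in \cite{bcr}.

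\subsection{Linear Systems}\label{sec:systems}

A system $\Sigma=(A,B,C,D)$ with $n$ states evolves by
\[
x_{k+1}=Ax_k+Bu_k,\quad y_k=Cx_k+Du_k,\quad x_0=0 .
\]
The matrix $\Gamma_N$ maps $(u_0,\dots,u_{N-1})$ to $(y_0,\dots,y_{N-1})$.

\begin{definition}[Invertibility and Delay]
Let the inputs take values in a cone $\U$. The system is \emph{left invertible} if distinct input sequences give distinct output sequences. It has \emph{delay $N$} if $y_0,\dots,y_N$ always determine $u_0$.
\end{definition}

The difference set $\K=\U-\U$ is a symmetric cone. A \emph{null input} of length $N\le\infty$ is a sequence $(h_k)_{k<N}$ in $\K$ that produces $y_k=0$ for all $k<N$. By linearity, $\Sigma$ is left invertible exactly when every infinite null input is zero. It has delay $N$ exactly when every null input of length $N+1$ has $h_0=0$. In that case, time invariance shows that $y_0,\dots,y_{k+N}$ determine $u_k$ for every $k$. So finite delay implies invertibility.

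Delay also has a geometric description. Put $\V_0=\R^n$ and
\begin{equation}\label{eq:V}
\V_{k+1}=\{x:\exists h\in\K,\ Cx+Dh=0,\ Ax+Bh\in\V_k\}.
\end{equation}
These sets decrease, and $\Sigma$ has delay $N$ exactly when
\begin{equation}\label{eq:geom}
\K\cap\ker D\cap B^{-1}\V_N=0 .
\end{equation}

\begin{theorem}[\cite{sain,poe}]
If $\U$ is $\R^m$ or the set of $s$-sparse vectors, then every left invertible system has finite delay.
\end{theorem}

A system may receive several signals that obey the same model. By a \emph{system over $\U$} we mean one whose inputs take values in $\U^q$ for some number $q\ge1$ of \emph{ports}. The difference set of $\U^q$ is $\K^q$.

\subsection{Polyhedral Arrangements}\label{sec:poly}

\begin{definition}[Arrangements]
A \emph{finite subspace arrangement} is a finite union of linear subspaces. A \emph{polyhedral arrangement} is a finite union of finitely generated convex cones.
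\end{definition}

Polyhedral arrangements are closed under products and differences. They include the nonnegative $s$-sparse vectors, sparse vectors with prescribed sign patterns, and the range of any ReLU network without biases. By Carath\'eodory's theorem, each can be written as
\begin{equation}\label{eq:G}
\bigcup_{i\in I}G_i\R_+^{m_i},\qquad I\text{ finite},\quad\ker G_i=0 .
\end{equation}

An \emph{ordered space} is a real vector space $E$ with a total order that is preserved by translations and by multiplication by positive reals. For $e>0$ in $E$, put
\[
E_e=\{a\in E:\ |a|\le te\text{ for some }t\in\R_+\}.
\]
This subspace contains everything that lies between two of its elements. Hence $E/E_e$ is an ordered space and the quotient map is monotone.

\begin{lemma}\label{lem:transfer}
A finite system of homogeneous linear equations, weak inequalities and strict inequalities with real coefficients that is solvable in an ordered space is solvable in $\R$.
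\end{lemma}

\begin{proof}
Suppose there is no real solution. By Motzkin's transposition theorem \cite{schrijver}, a real linear combination of the constraints, with nonnegative weights on the inequalities, reads $0>0$. This deduction is valid in every ordered space.
\end{proof}

\section{Invertibility of Linear Systems with Conic Inputs}

This section proves the following classification.

\begin{theorem}\label{thm:main}
Let $\U\subseteq\R^m$ be a semialgebraic cone such that $\K=\U-\U$ is closed.
\begin{enumerate}
\item Every left invertible system over $\U$ has finite delay if and only if $\K$ is a polyhedral arrangement.
\item Let $\U$ be defined by polynomials with real algebraic coefficients. Left invertibility of systems over $\U$ with algebraic entries is decidable if and only if $\K$ is a finite subspace arrangement. For every other polyhedral arrangement it is equivalent to the halting problem.
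\item Let $\K$ be an algebraic set that is not a finite subspace arrangement. Then there is a family $\Sigma_\theta=(A,B,C,D+\theta D')$ of systems over $\U$ for which
\[
\Theta=\{\theta\in\R:\Sigma_\theta\text{ is left invertible}\}
\]
is not Borel and $\Theta\cap\N$ is $\Pi^1_1$-complete.
\end{enumerate}
\end{theorem}

A $\Pi^1_1$-complete set lies outside the whole arithmetical hierarchy \cite{rogers}. We begin with the positive results, then prove the converses, and finally reduce the number of ports to one for low-rank inputs.

\subsection{Characterization for Polyhedral Inputs}

The main step turns arbitrarily long null inputs into an infinite one. We first pass to a limit whose entries may have infinitely many different orders of magnitude. An $n$-dimensional state can carry at most $n$ of these at a time, and this allows a return to real numbers.

\begin{proposition}\label{prop:key}
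If $\K$ is a polyhedral arrangement and $\Sigma$ has no finite delay, then $\Sigma$ has a nonzero infinite null input.
\end{proposition}

\begin{proof}
Write $\K$ as in \eqref{eq:G}. For each $N$, take a null input of length $N+1$ with nonzero first term, extend it by zeros, and write its terms as $G_{i(k,N)}\alpha_k^{(N)}$ with $\alpha_k^{(N)}\ge0$.

Fix a nonprincipal ultrafilter on $\N$. Real sequences indexed by $N$, identified and compared along the ultrafilter, form an ordered space. For each $k$, one index $i_k$ equals $i(k,N)$ for all $N$ in some member of the ultrafilter. The classes $\alpha_k$ of the sequences $(\alpha_k^{(N)})_N$ therefore satisfy $\alpha_0\ne0$ and, for all $k\in\N$,
\begin{equation}\label{eq:sol}
\begin{gathered}
\alpha_k\ge0,\qquad Cx_k+DG_{i_k}\alpha_k=0,\\
x_0=0,\qquad x_{k+1}=Ax_k+BG_{i_k}\alpha_k .
\end{gathered}
\end{equation}
Fix the indices $i_k$. Call a sequence $(\alpha_k)$ with entries in an ordered space a \emph{solution} if it satisfies \eqref{eq:sol} and is not identically zero. The $G_i$ are injective, so it suffices to find a real solution.

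Given a solution, let $X_k$ be the real span of the $n$ entries of $x_k$. Among all solutions over all ordered spaces, choose one that minimizes the integer
\[
\rho=\liminf_{k\to\infty}\dim X_k\le n .
\]
Let $E$ be the span of the entries of its vectors $\alpha_k$.

\emph{Case 1: $E_e=E$ for some $e>0$.} Since the order is total,
\[
f(a):=\inf\{t\in\R:a\le te\}=\sup\{t\in\R:te\le a\}.
\]
The two formulas show that $f$ is linear and monotone, with $f(e)=1$. The entries of the $\alpha_k$ span $E$, so $f$ does not vanish on all of them. Applying $f$ entrywise gives a real solution.

\emph{Case 2: $E_e\ne E$ for all $e>0$.} For each $e>0$, the image of $(\alpha_k)$ in $E/E_e$ is again a solution. By minimality of $\rho$,
\[
\dim X_k-\dim(X_k\cap E_e)\ge\rho
\]
for all large $k$. Since $\dim X_k=\rho$ infinitely often, $X_k\cap E_e=0$ for infinitely many $k$. We can thus choose times $k_1<k_2<\cdots$ and elements $e_j>0$ such that $\alpha_k\ne0$ for some $k<k_1$, and
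\begin{equation}\label{eq:sep}
X_{k_j}\subseteq E_{e_j},\qquad X_{k_{j+1}}\cap E_{e_j}=0 .
\end{equation}

Let $P_j$ be the set of real pairs $(\xi,\xi')$ such that the state can pass from $\xi$ at time $k_j$ to $\xi'$ at time $k_{j+1}$, with zero output and with real inputs in the cones $G_{i_k}\R_+^{m_{i_k}}$. This set is a projection of a polyhedral cone. It is therefore described by finitely many inequalities
\begin{equation}\label{eq:ineq}
a^\top\xi+b^\top\xi'\ge0 .
\end{equation}
The pair $(x_{k_j},x_{k_{j+1}})$ satisfies each of them, since by Lemma~\ref{lem:transfer} a violation in $E$ would give a violation in $\R$.

If $b^\top x_{k_{j+1}}<0$, then $0<-b^\top x_{k_{j+1}}\le a^\top x_{k_j}$, which contradicts \eqref{eq:sep}. So each inequality \eqref{eq:ineq} has either
\begin{equation}\label{eq:alt}
\begin{gathered}
b^\top x_{k_{j+1}}>0,\quad\text{or}\\
b^\top x_{k_{j+1}}=0\ \text{ and }\ a^\top x_{k_j}\ge0 .
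\end{gathered}
\end{equation}

By Lemma~\ref{lem:transfer}, there is $\xi_j\in\R^n$ that gives the same sign (positive, zero or negative) as $x_{k_j}$ to every form $a^\top$ of $P_j$ and, if $j>1$, to every form $b^\top$ of $P_{j-1}$. For $j=1$, we include in the same finite system the equations \eqref{eq:sol} for $k<k_1$ and the signs of the entries of those $\alpha_k$. Then $\xi_1$ is reached from $0$ by a nonzero real initial segment.

By \eqref{eq:alt}, $(\xi_j,t\xi_{j+1})\in P_j$ for all large real $t$. Take $t_1=1$, and choose $t_2,t_3,\ldots>0$ in turn so that $(t_j\xi_j,t_{j+1}\xi_{j+1})\in P_j$. Concatenating the corresponding segments gives a real solution.
\end{proof}

The null input produced here may vanish at time $0$. This is harmless, since a failure of invertibility may begin at any time.

For $S=(S_0,\dots,S_N)\in I^{N+1}$, put $\Gamma_S=\Gamma_{N+1}\diag(G_{S_0},\dots,G_{S_N})$.

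\begin{theorem}\label{thm:poly}
Let $\K$ be a polyhedral arrangement, written as in \eqref{eq:G}. The following are equivalent:
\begin{enumerate}
\item $\Sigma$ is left invertible.
\item $\K\cap\ker D\cap B^{-1}\V_N=0$ for some $N$.
\item For some $N$ and every $S\in I^{N+1}$, there is a vector $\eta_S$ with
$\eta_S^\top\Gamma_S\ge(\mathbf{1}^\top,0,\dots,0)$, where the ones fill the first block.
\item For some $N$ and $c$, all inputs $u,u'$ with values in $\U$ and their outputs $y,y'$ satisfy
\[
\|u_0-u_0'\|\le c\max_{k\le N}\|y_k-y_k'\| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
$(1\Rightarrow2)$ This is Proposition~\ref{prop:key} together with \eqref{eq:geom}.

$(2\Rightarrow3)$ If $\alpha\ge0$ and $\Gamma_S\alpha=0$, then $G_{S_0}\alpha_0=0$, so $\mathbf 1^\top\alpha_0=0$. Farkas' lemma gives $\eta_S$.

$(3\Rightarrow4)$ Write $u_k-u_k'=G_{S_k}\alpha_k$ with $\alpha_k\ge0$. Then $\|\alpha_0\|_1\le\eta_S^\top\Gamma_S\alpha$, and $\Gamma_S\alpha$ is the stacked output difference. There are finitely many $S$.

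$(4\Rightarrow1)$ The system has delay $N$.
\end{proof}

Applied to $\K^q$, this proves the ``if'' direction of Theorem~\ref{thm:main}(1). It also gives the upper bounds in Theorem~\ref{thm:main}(2). For algebraic data, \eqref{eq:geom} is decidable for each $N$ by Tarski's procedure, so invertibility is recursively enumerable. If $\K$ is a finite subspace arrangement, then so is every $\V_k$, and Hilbert's basis theorem gives $\V_N=\V_{N+1}$ for some $N$; the sparse case is \cite[Prop.~1]{poe}. Such an $N$ can be found by search. The sequence \eqref{eq:V} is constant from there on, so \eqref{eq:geom} at that $N$ decides invertibility.

\subsection{Constraints Expressible by a Cone}\label{sec:lifts}

For the converses we need to know which constraints a linear system can impose on its null inputs. From now on, $\K\ne0$ is any closed semialgebraic symmetric cone.

\begin{definition}[Lift]
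A linear map is \emph{proper} on a cone if it sends no nonzero point of the cone to $0$. A \emph{lift} of a cone $\Rel$ is a representation
\[
\Rel=L(\K^q\cap\ker M)
\]
with $L$ proper on $\K^q\cap\ker M$. We write $\Def(\K)$ for the class of cones that have a lift.
\end{definition}

A cone $\Rel\subseteq\R^n\times\R^n$ is also a relation. A \emph{path} is a finite or infinite sequence with $x_0=0$ and $(x_k,x_{k+1})\in\Rel$. We call $\Rel$ \emph{terminating} if its only infinite path is zero, and \emph{uniformly terminating} if the paths with $x_1\ne0$ have bounded length.

\begin{lemma}\label{lem:real}
Let $\K=\U-\U$, and let a relation $\Rel$ have a lift with $Lh=(L_1h,L_2h)$. The $q$-port system
\[
x_{k+1}=L_2u_k,\qquad y_k=(x_k-L_1u_k,\ Mu_k)
\]
is left invertible if and only if $\Rel$ is terminating. It has finite delay if and only if $\Rel$ is uniformly terminating.
\end{lemma}

\begin{proof}
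The state sequences of null inputs are exactly the paths. By properness, $h_k=0$ if and only if $x_k=x_{k+1}=0$.
\end{proof}

The basic constraint is the \emph{wedge} $\W=\{(a,b)\in\R^2:ab\ge0\}$.

\begin{lemma}\label{lem:closure}
The members of $\Def(\K)$ are closed, semialgebraic and symmetric. The class contains all subspaces and is closed under products, proper images, finite intersections and linear preimages. If it contains $\W$, then it is closed under finite unions and contains $\pm P$ for every polyhedral arrangement $P$.
\end{lemma}

\begin{proof}
Members are clearly semialgebraic and symmetric. On a closed cone, a proper map satisfies $\|Lh\|\ge c\|h\|$ with $c>0$, so its image is closed.

Closure under products, proper images and sections by subspaces follows from the definition. Since $\K$ contains a line, the class contains $\R$ and hence all subspaces. Intersections and preimages are proper images of sections of products.

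Suppose $\W\in\Def(\K)$. Imposing $\W$ on all pairs of coordinates gives $\pm\R_+^d$, and hence $\pm G\R_+^d$ for injective $G$. Intersecting $\W$ with its reflection gives the cone $\{ab=0\}$. Finally, $\Rel\cup\Rel'$ is the proper image under addition of
\[
\{(v,v')\in\Rel\times\Rel':v_iv_j'=0\text{ for all }i,j\}.\qedhere
\]
\end{proof}

The next lemma isolates a curved part of a nonpolyhedral cone.

\begin{lemma}\label{lem:section}
Suppose $\K$ is not a polyhedral arrangement. Among its sections by subspaces that are not polyhedral arrangements, let $\Rel\subseteq\R^d$ be one with $d$ minimal. Then $d\ge3$, and in $\mathbb P^{d-1}$:
\begin{enumerate}
\item The boundary $\partial\Rel$ is covered by finitely many hyperplanes $H_i$ and finitely many analytic semialgebraic arcs. Each arc meets every hyperplane in a finite set.
\item One arc $Q$ has a point of nonzero curvature near which either $\Rel=Q$, or $d=3$ and $\Rel$ is one closed side of $Q$.
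\end{enumerate}
\end{lemma}

\begin{proof}
Closed semialgebraic cones in the plane are polyhedral arrangements, so $d\ge3$. Partition $\partial\Rel$ into finitely many connected analytic semialgebraic manifolds, each lying in an affine chart \cite{bcr}. They have dimension at most $d-2$. Call a piece \emph{degenerate} if it lies in a hyperplane, and let the $H_i$ cover the degenerate pieces.

If all pieces were degenerate, $\Rel$ would be the union of the sections $\Rel\cap H_i$ and of the closures of some chambers cut out by the $H_i$. By minimality of $d$, it would be a polyhedral arrangement. So there is a nondegenerate piece. Let $Q$ be one of the largest dimension $\delta\ge1$.

By analyticity, a nondegenerate piece meets each hyperplane in a set of smaller dimension. The closures of the other nondegenerate pieces also meet $Q$ in dimension less than $\delta$. The second fundamental form $\mathrm{II}$ of $Q$ is not identically zero, since otherwise $Q$ would be degenerate. Hence there is a point $z\in Q$ at which $\mathrm{II}\ne0$ and near which $\partial\Rel=Q$.

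Near $z$, each component of the complement of $Q$ lies inside or outside $\Rel$, and at least one lies outside. So locally either $\Rel=Q$, or $\delta=d-2$ and $\Rel$ is one closed side of $Q$.

It remains to show $\delta=1$. If $\delta\ge2$, choose a tangent vector $v$ at $z$ with $\mathrm{II}(v,v)\ne0$. Choose a hyperplane $H$ through $z$ that contains the direction $v$ and is transverse to $Q$. Near $z$, the boundary of $\Rel\cap H$ in $H$ is the manifold $Q\cap H$. This manifold is tangent to $v$ but contains no straight segment through $z$ in that direction. So $\Rel\cap H$ is not a polyhedral arrangement, contrary to minimality.
\end{proof}

We can now show that every cone other than a finite subspace arrangement expresses the wedge. A single projection need not suffice, since the proper planar images of a curve may all be the whole plane. The proof instead transfers the curve to a moment curve, whose symmetries let us remove unwanted components.

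\begin{proposition}\label{prop:wedge}
If $\K$ is not a finite subspace arrangement, then $\W\in\Def(\K)$.
\end{proposition}

\begin{proof}
\emph{Step 1: planar members.} Suppose a member $P\subsetneq\R^2$ of $\Def(\K)$ contains infinitely many lines. As a subset of $\mathbb P^1$, it has a component that is a closed arc with distinct endpoints. Change coordinates so that this arc is $\W$. The slopes of the remaining lines of $P$ form a compact set $J\subseteq(-\infty,0)$. For large $t$ we have $J\cap tJ=\emptyset$, and so $P\cap\diag(1,t)P=\W$.

Assume now, for a contradiction, that $\W\notin\Def(\K)$. Then:
\begin{itemize}
\item[$(*)$] If a member of $\Def(\K)$ contains infinitely many lines of a plane, it contains the plane.
\end{itemize}
In particular, a member that contains a nonempty open subset of a subspace contains that subspace. If $\K$ were a polyhedral arrangement, it would then contain the spans of its pieces and be a finite subspace arrangement. So Lemma~\ref{lem:section} applies.

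Take $\Rel$, $H_i$ and $Q$ from that lemma. By $(*)$, $\Rel$ has empty interior, so $\Rel=\partial\Rel$. A subspace contained in $\Rel$ is thus covered by the $H_i$ and finitely many lines. Therefore it lies in a line or in one of the $H_i$.

\emph{Step 2: testing a subspace.} By uniform finiteness in semialgebraic families, there is an integer $c\ge1$ such that each plane not contained in $\Rel$ meets it in at most $c$ lines. So if $v+jw\in\Rel$ for $j=0,\dots,c$, then $v+\R w\subseteq\Rel$. Applying this one coordinate at a time, a linear map on $\R^k$ has its image in $\Rel$ as soon as it sends the grid $\{0,\dots,c\}^k$ into $\Rel$.

\emph{Step 3: the curve.} We use standard facts about algebraic curves \cite[Ch.~IV]{hartshorne}, with all objects defined over $\R$. The Zariski closure of $Q$ is an irreducible curve. Let $\phi=(\phi_1:\dots:\phi_d):Y\to\mathbb P^{d-1}$ be its normalization, and put $\mathcal M=\phi^*\mathcal O(1)$. The $\phi_i$ are linearly independent sections of $\mathcal M$.

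For a subspace $\Lambda\subsetneq\R^d$, let $Z_\Lambda$ be the divisor of common zeros of the sections $w^\top\phi$ with $w\perp\Lambda$. The map $\phi$ is an embedding away from finitely many points. So for all but finitely many lines $\Lambda$, the divisor $Z_\Lambda$ is zero or a single real point. Choose an effective divisor $Z\ne0$ that dominates $Z_\Lambda$ for the exceptional lines and for every $\Lambda=H_i$.

The coordinate ring of $Z$ is a finite product of rings $\R[s]/(s^j)$ and $\mathbb C[s]/(s^j)$. By the Chinese remainder theorem, it is isomorphic to $\R[t]/(\mu)$ for some polynomial $\mu$. Lift the generator $t$ to a nonconstant rational function $\tau$ on $Y$ that is regular on $Z$.

Take a large even integer $\ell\ge2\deg\mu$, and put
\[
\mathcal L=\tau^*\mathcal O(\ell),\quad F=H^0(\mathcal L),\quad F'=H^0(\mathcal L\mathcal M^{-1}).
\]
We identify $F$ with the functions whose poles are bounded by $\ell$ times those of $\tau$, so that $1,\tau,\dots,\tau^\ell\in F$. For every $\Lambda\subsetneq\R^d$,
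\begin{equation}\label{eq:mult}
\operatorname{span}\{(w^\top\phi)g:w\perp\Lambda,\ g\in F'\}=H^0(\mathcal L(-Z_\Lambda)).
\end{equation}
Indeed, two generic sections $w^\top\phi$ with $w\perp\Lambda$ have common zero divisor $Z_\Lambda$. They give the exact sequence
\[
0\to\mathcal L\mathcal M^{-2}(Z_\Lambda)\to(\mathcal L\mathcal M^{-1})^{\oplus2}\to\mathcal L(-Z_\Lambda)\to0 .
\]
The first term has $H^1=0$ once $\deg\mathcal L-2\deg\mathcal M$ exceeds twice the genus of $Y$, a condition independent of $\Lambda$.

\emph{Step 4: passing to the moment curve.} For a linear functional $\xi$ on $F$, put
\[
\Lambda(\xi)=\{(\xi(\phi_1g),\dots,\xi(\phi_dg)):g\in F'\}.
\]
By Step 2, the cone $\Rel_1=\{\xi:\Lambda(\xi)\subseteq\Rel\}$ is a finite intersection of linear preimages of $\Rel$. So it belongs to $\Def(\K)$. It contains the evaluation functionals at all real points of $Y$ that $\phi$ maps into $Q$.

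Let $\xi\in\Rel_1$. By Step 1, $\Lambda(\xi)$ lies in some $\Lambda$ that is a line or an $H_i$. By \eqref{eq:mult}, $\xi$ vanishes on $H^0(\mathcal L(-Z_\Lambda))$. So either $\xi$ is a multiple of an evaluation at a real point, or it factors through $\R[t]/(\mu)$.

Put $L\xi=(\xi(1),\xi(\tau),\dots,\xi(\tau^\ell))$, viewed as a functional on polynomials of degree at most $\ell$. In the first case, $L\xi$ lies in the moment cone
\[
\mathcal N=\pm\{(t_0^\ell,t_0^{\ell-1}t_1,\dots,t_1^\ell):t_0,t_1\in\R\}.
\]
In the second, it lies in the space $\mathcal S_\mu$ of functionals that vanish on the multiples of $\mu$. In both cases $L\xi=0$ forces $\xi=0$, because $1,\dots,\tau^\ell$ have no common zero as sections of $\mathcal L$, and they span $\R[t]/(\mu)$.

Thus $\Rel_2=L\Rel_1$ belongs to $\Def(\K)$ and lies in $\mathcal N\cup\mathcal S_\mu$. It contains $(1,t,\dots,t^\ell)$ for all $t$ in some open interval.

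\emph{Step 5: removing $\mathcal S_\mu$.} The substitution $t\mapsto t+\epsilon$ induces a linear automorphism $T_\epsilon$ that preserves $\mathcal N$ and sends $\mathcal S_\mu$ to $\mathcal S_{\tilde\mu}$, where $\tilde\mu(t)=\mu(t-\epsilon)$. For small $\epsilon>0$, the polynomials $\mu$ and $\tilde\mu$ are coprime. Since $\ell\ge2\deg\mu$, their multiples span all polynomials of degree at most $\ell$, and so $\mathcal S_\mu\cap\mathcal S_{\tilde\mu}=0$.

Hence $\Rel_2\cap T_\epsilon\Rel_2$ lies in $\mathcal N$. For small $\epsilon$, it still contains $(1,t,\dots,t^\ell)$ for $t$ in an open interval. Projection onto the first and last coordinates is proper on $\mathcal N$. The image contains infinitely many lines, and it lies in $\W$ because $\ell$ is even. This contradicts $(*)$.
\end{proof}

For a nonpolyhedral cone, the wedge lets us cut out one side of an approximate parabola. Given a function $f$ on $[0,1]$ with
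\begin{equation}\label{eq:f}
t^2/4\le f(t)\le t^2/2,
\end{equation}
and a symbol $\diamond\in\{\le,=,\ge\}$, define
\[
\Cone_\diamond=\{c\,(a,b,1):\ c\ge0,\ a,b\in[0,1],\ a\diamond f(b)\}.
\]

\begin{lemma}\label{lem:sides}
If $\K$ is not a polyhedral arrangement, then $\Def(\K)$ contains $\pm\Cone_\le$ or $\pm\Cone_\ge$ for some $f$ satisfying \eqref{eq:f}. If $\K$ is also algebraic, then $\Def(\K)$ contains both.
\end{lemma}

\begin{proof}
Take $\Rel$, $Q$ and the point given by Lemma~\ref{lem:section}. Choose linear coordinates $(a,b,c,w)$, with $w\in\R^{d-3}$, such that the point is the origin of the chart $c=1$ and $Q$ is given there by
\[
a=b^2/3+O(b^3),\qquad w=O(b^2).
\]
Measure $a$ in units of $\epsilon^2$, and $b,w$ in units of $\epsilon$. For small $\epsilon$, the local description of $\Rel$ holds throughout the unit box. Moreover, over $b\in[0,1]$ the arc has $\|w\|_\infty\le1$ and $a=f(b)$, with $f$ as in \eqref{eq:f}.

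By Proposition~\ref{prop:wedge} and Lemma~\ref{lem:closure}, we may intersect $\Rel$ with $\pm\{0\le a\le c,\ 0\le b\le c,\ \|w\|_\infty\le c\}$ and delete $w$, which is a proper map. The result is $\pm\Cone_\diamond$ for one of the three symbols.

If $\K$ is algebraic, then $\Rel$ has empty interior and the symbol is $=$. Whenever the symbol is $=$, we obtain both other cones. We require $(a',b,c)\in\pm\Cone_=$ and, up to an overall sign, either $0\le a\le a'\le c$ or $0\le a'\le a\le c$. Deleting $a'$ is then proper.
\end{proof}

\subsection{Failure of Finite Delay and of Decidability}

The cone $\Cone_\ge$ has a projection that is not closed. By \eqref{eq:f}, for $a,b\ge0$,
\begin{equation}\label{eq:gate}
\exists c:\ (a,b,c)\in\Cone_\ge\quad\Longleftrightarrow\quad a>0\ \text{ or }\ b=0 .
\end{equation}
We use this to simulate programs with unbounded choice.

\begin{definition}[Program]
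A \emph{program} is a finite union $T$ of rational polyhedra of pairs $(z,z')\in\R_+^\nu\times\R_+^\nu$, on which $z_1'=z_1$. A \emph{run} with parameter $\theta\ge0$ is a sequence that starts at $(\theta,0,\dots,0)$ and has consecutive pairs in $T$.
\end{definition}

With one coordinate holding the line number, this covers flowcharts on nonnegative real registers with affine assignments, weak linear guards, and the instruction ``guess a nonnegative real.'' A counter machine is the special case with instructions ``increment,'' ``decrement if at least $1$,'' and ``proceed if $0$.'' On each of its polyhedra, $z'-z$ is constant.

\begin{lemma}\label{lem:prog}
Let $T$ be a program and let $\W\in\Def(\K)$. Suppose that $\pm\Cone_\ge\in\Def(\K)$, or that $T$ is a counter machine. Then there are relations $\Rel_\theta$, with lifts in which $q,L$ are fixed and $M$ is affine in $\theta$, such that for $\theta\ge0$:
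\begin{enumerate}
\item $\Rel_\theta$ is terminating if and only if $T$ has no infinite run with parameter $\theta$.
\item If $T$ has arbitrarily long runs with parameter $\theta$, then $\Rel_\theta$ is not uniformly terminating.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat T$ be the polyhedral arrangement of triples $(\lambda,z,z')\ge0$ obtained by multiplying the constant terms in the description of $T$ by $\lambda$. On nonnegative states $x=(\lambda,z,c)$ and $x'=(\lambda',z',c')$, allow two kinds of transition.
\begin{itemize}
\item \emph{Start:} $x=0$, $c'=0$, and $z_i'=0$ for $i>1$.
\item \emph{Step:} $\lambda'=\lambda$, $(\lambda,z,z')\in\hat T$, and $(\lambda,\mathbf 1^\top x,c')\in\Cone_\ge$.
\end{itemize}
For a counter machine, replace the last condition by $c'=0$. By Lemma~\ref{lem:closure}, these transitions and their negatives form a member of $\Def(\K)$. Let $\Rel_\theta$ be its section by $z_1'=\theta\lambda'$. This adds one row to $M$, affine in $\theta$.

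Any run gives a path with $x_1\ne0$. We start with $\lambda=1$ and, where needed, choose $c'$ by \eqref{eq:gate}.

Conversely, take a nonzero infinite path. After a shift and a change of sign, $x_1$ is nonzero and nonnegative. Such a state can be left only by a Step. We claim that its coordinate $\lambda$ is positive. In the first version, \eqref{eq:gate} shows that a nonzero state with $\lambda=0$ has no successor. For a counter machine, a Step from $0$ leads to $0$, and so does a Start with $\lambda'=0$.

Steps preserve $\lambda$. So the first transition is a Start, all later ones are Steps, and the $z$-components divided by $\lambda$ form an infinite run with parameter $\theta$.
\end{proof}

\begin{proposition}\label{prop:nodelay}
If $\K$ is not a polyhedral arrangement, then $\Def(\K)$ contains a relation that is terminating but not uniformly terminating.
\end{proposition}

\begin{proof}
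By Proposition~\ref{prop:wedge}, $\W\in\Def(\K)$. If $\pm\Cone_\ge\in\Def(\K)$, apply Lemma~\ref{lem:prog} to the program that guesses a number and then subtracts $1$ from it for as long as possible. Its runs are finite and arbitrarily long.

Otherwise $\pm\Cone_\le\in\Def(\K)$, by Lemma~\ref{lem:sides}. Relate $(a,b)$ to $(b,c)$ whenever $(a,b,c)\in\pm\Cone_\le$. A path has the form $x_k=(\lambda_{k-1},\lambda_k)$ with $\lambda_{-1}=\lambda_0=0$. For a nonzero path we may assume $\lambda_1>0$. All its triples then lie in $\Cone_\le$, so $r_k=\lambda_{k+1}/\lambda_k\ge1$ for $k\ge1$. For $k\ge2$,
\[
\frac1{r_{k-1}r_k}\le f\Big(\frac1{r_k}\Big)\le\frac1{2r_k^2}.
\]
Hence $r_k\le r_{k-1}/2$, and the path is finite. On the other hand, $r_1$ can be arbitrarily large. By the lower bound in \eqref{eq:f}, the ratios $r_k=4^{N-k}$ for $1\le k\le N$ define a path for every $N$.
\end{proof}

\begin{proposition}\label{prop:borel}
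There is a program such that the set $\Theta_0$ of parameters with no infinite run is not Borel, and $\Theta_0\cap\N$ is $\Pi^1_1$-complete.
\end{proposition}

\begin{proof}
Code finite sequences $w$ of natural numbers by natural numbers $\#w$, bijectively and computably. We use two classical facts. First, the trees on $\N$ with an infinite branch form a non-Borel subset of $\{0,1\}^\N$ \cite[Sec.~27.A]{kechris}. Second, there is a decidable predicate $\pi(j,w)$ such that the set of $j$ for which no infinite sequence has all its prefixes satisfying $\pi(j,\cdot)$ is $\Pi^1_1$-complete \cite[Ch.~16]{rogers}.

The program stores the code of a sequence $w$, initially empty, and repeats the following. It guesses a real number and moves it to a counter one unit at a time until exactly $0$ remains, so that a noninteger guess blocks. It appends the result to $w$. It then tests $w$, and blocks if the test fails. The computable operations involved are carried out on counters \cite{minsky}.

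Under the guard $\theta\ge2$, the program moves a copy of $\theta$ to a counter, and the test is $\pi(\theta-2,w)$. Under the guard $\theta\le1$, the test asks whether digit number $\#w$ of $\theta$, in a ternary expansion with digits $0$ and $2$, equals $2$. Digits are read from a copy $\sigma$ of $\theta$ by the instructions ``if $\sigma\le1/3$, set $\sigma:=3\sigma$'' and ``if $\sigma\ge2/3$, set $\sigma:=3\sigma-2$.''

Each pass through the loop is finite. So an infinite run exists exactly when some infinite sequence has all its nonempty prefixes pass the test. We may take $\pi$ to be true on the empty sequence, and the claim about $\Theta_0\cap\N$ follows. The continuous map $\chi\mapsto\sum_j2\chi_j3^{-j-1}$ sends a tree into $\Theta_0$ exactly when it has no infinite branch. Hence $\Theta_0$ is not Borel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The positive statements were proved after Theorem~\ref{thm:poly}. For the others, Lemma~\ref{lem:real} turns relations into systems.

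1) Apply Proposition~\ref{prop:nodelay}.

2) If $\K$ is not a finite subspace arrangement, then $\W$ has a lift by Proposition~\ref{prop:wedge}. That matrices of given sizes form such a lift is a first-order statement over the real algebraic numbers. By Tarski's transfer principle, there is a lift with algebraic entries. Fix one. From it, Lemmas~\ref{lem:closure} and~\ref{lem:prog} effectively construct, for each deterministic counter machine and $\theta=0$, a system that is left invertible exactly when the machine halts. This is a reduction from the halting problem \cite{minsky}.

3) An algebraic set that contains a convex cone contains its span. So $\K$ is not a polyhedral arrangement. Proposition~\ref{prop:wedge} and Lemma~\ref{lem:sides} give $\W,\pm\Cone_\ge\in\Def(\K)$. Apply Lemma~\ref{lem:prog} to the program of Proposition~\ref{prop:borel}. The resulting family has $\Theta\cap\R_+=\Theta_0$.
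\end{proof}

\subsection{Low-Rank Inputs}

For the model singled out in \cite{poe}, additional ports are unnecessary.

\begin{theorem}\label{thm:rank}
There is a constant $d_0$ with the following property. Let $r\ge1$ and $d\ge d_0r$. Let $\U$ be the set of real $d\times d$ matrices of rank at most $r$, or its positive semidefinite part. Then:
\begin{enumerate}
\item Some one-port system with rational entries is left invertible and has no finite delay.
\item There are rational $A,B,C,D,D'$ such that the one-port family $(A,B,C,D+\theta D')$ satisfies the conclusion of Theorem~\ref{thm:main}(3).
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\K_0=\{(a,b,c):2ac=b^2\}$. Its proper image under $(a,b,c)\mapsto(a,c)$ is $\W$. The cuts in Lemma~\ref{lem:sides} apply to it directly, with $f(t)=t^2/2$. So the relations of Proposition~\ref{prop:nodelay}, and of Lemma~\ref{lem:prog} for the program of Proposition~\ref{prop:borel}, have lifts over $\K_0$ with rational coefficients. It suffices to realize any such lift $(q,L_1,L_2,M)$ with one port when $d\ge6qr$.

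Given an input matrix $U$, let $X$ be the symmetric part of its leading $3q\times3q$ block. The state is a symmetric matrix $S$, with $S_{k+1}=L_2X_kL_2^\top$. The outputs are
\begin{gather*}
U-\diag(X,-X,\dots,X,-X,0)\quad(r\text{ pairs}),\\
S-L_1XL_1^\top,\qquad MX,\\
2X_{3j-2,3j}-X_{3j-1,3j-1}\quad(1\le j\le q).
\end{gather*}
This system is linear, and only its feedthrough matrix depends on $M$, affinely.

A difference of two inputs has rank at most $2r$. So along a null input, the first output forces $X_k=\pm v_kv_k^\top$. The last two outputs say that $v_k\in\K_0^q\cap\ker M$. The second gives $L_1v_0=0$ and $L_1v_{k+1}=\pm L_2v_k$. Changing the signs of $v_1,v_2,\dots$ in turn, we obtain a path of the relation.

Conversely, a path lifts to vectors $v_k$, and $X_k=v_kv_k^\top$ gives zero output. The matrix $\diag(X_k,-X_k,\dots,X_k,-X_k,0)$ is a difference of two positive semidefinite matrices of rank at most $r$. In both directions, the input vanishes at time $k$ exactly when $v_k=0$. So the conclusion of Lemma~\ref{lem:real} holds for this system.
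\end{proof}

\section{Example: Nonnegative Spikes and Rank-One Inputs}

We give one small system on each side of the boundary in Theorem~\ref{thm:main}(1).

\subsection{Nonnegative Inputs, Finite Delay}\label{sec:exA}

Let $\U$ be the nonnegative $1$-sparse vectors in $\R^4$. Then $\K$ consists of the vectors with at most one positive and at most one negative entry. Let $A$ be the rotation of $\R^2$ by an angle $\omega\in(0,\pi/2)$. Writing $x^+$ for the next state and subscripts for coordinates, consider
\[
x^+=Ax+(u_3,0),\quad y=(x_1-u_1,\ x_2+u_2,\ u_3+u_4).
\]
A null input must have the form $(x_1,-x_2,t,-t)$ at each step. If $t\ne0$, membership in $\K$ forces $x=0$. If $t=0$, it requires $x_1x_2\ge0$.

A nonzero null input therefore places the state on the first axis and lets it rotate until it leaves the wedge. The system is left invertible, with least delay $\lfloor\pi/(2\omega)\rfloor+2$. So the finite delay of Theorem~\ref{thm:poly} admits no bound in terms of the dimensions. Without the sign constraint, the rotation can continue forever and the system is not invertible.

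\subsection{Rank-One Inputs, No Finite Delay}\label{sec:exB}

Let the input $U$ be a real $12\times12$ matrix of rank at most one, and let $X$ be the symmetric part of its leading $6\times6$ block. Take three states, with $x^+=(X_{22},X_{23},X_{33})$, and the outputs
\begin{gather*}
U-\diag(X,-X),\qquad x-(X_{11},X_{12},X_{22}),\\
X_{33}-X_{22}-X_{44},\\
X_{22}-2X_{13}-X_{55},\qquad X_{22}+2X_{13}-X_{66}.
\end{gather*}
Along a null input, $X=\pm vv^\top$. Let $\lambda_k$ be the value of $|v_3|$ at time $k$, with $\lambda_{-2}=\lambda_{-1}=0$. The outputs force $(|v_1|,|v_2|)=(\lambda_{k-2},\lambda_{k-1})$ and
\[
\lambda_{k-1}\le\lambda_k,\qquad 2\lambda_{k-2}\lambda_k\le\lambda_{k-1}^2,
\]
with $v_4,v_5,v_6$ acting as slack variables.

Once $\lambda_k$ is positive, its growth ratio must at least halve at each step while remaining at least $1$. So an infinite null input has $\lambda_k=0$ for all $k$, and then $v=0$ at all times. The system is left invertible. Yet $\lambda_0=1$ and $\lambda_k=2^{N-k}\lambda_{k-1}$ for $1\le k\le N$ give a null input of length $N+1$ with nonzero first term, for every $N$. No finite delay suffices.

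\section{Discussion}

Theorem~\ref{thm:main} separates two properties that hold together for unconstrained and for sparse inputs. Finite delay survives the addition of sign constraints, while decidability does not. We comment on the hypotheses and on what remains open.

\subsection{Bounded Inputs}

Invariance under scaling is essential in Proposition~\ref{prop:key}. In Section~\ref{sec:exA}, replace the rotation by $2I$ and bound the inputs by $1$. The hidden state then doubles at each step, so every nonzero null input is finite. A small enough initial spike stays hidden for any prescribed time. Thus finite delay can fail for finite unions of polytopes.

\subsection{Complex Inputs}

Theorem~\ref{thm:rank} depends on the field. Let $\U$ be a complex algebraic set and let the system be complex linear. Then $\K$ is constructible, by Chevalley's theorem. So is the set of values that extend a given prefix to a null input of length $N$. A decreasing sequence of nonempty constructible sets over $\mathbb C$ has nonempty intersection, a fact used in the same way for cellular automata in \cite{csc}. If there is no finite delay, one can therefore choose $h_0\ne0,h_1,\dots$ in turn and obtain an infinite null input. For complex rank-one inputs and complex linear systems, invertibility does imply finite delay.

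\subsection{Few Ports and Exact Complexity}

The negative statements of Theorem~\ref{thm:main} allow several ports, and they assume that $\K$ is closed. We have not classified arbitrary cones with a single port, nor cones whose difference set is not closed. We also do not know the least matrix size at which the behavior of Section~\ref{sec:exB} occurs. Finally, for curved cones that express $\Cone_\le$ but not $\Cone_\ge$, invertibility is undecidable and does not imply finite delay, but its exact logical complexity is open.

\section{Conclusions}

For real semialgebraic input cones with closed difference set, and systems with any number of ports, we have found two exact boundaries. Left invertibility implies finite delay precisely when the difference set is a polyhedral arrangement. For algebraic data, it is decidable precisely when that set is a finite subspace arrangement. Necessary and sufficient finite-window conditions therefore exist for nonnegative sparse inputs and all other polyhedral conic models. For real low-rank matrices of sufficiently large size, no countable family of semialgebraic conditions can take their place.

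\end{document}
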